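# Polynomial Resolution Suffices: Certified Search in Randomly Perturbed Smooth Systems of Fixed Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We study deterministic planning with continuous states and actions, discrete time steps, and a black-box simulator. Existing guarantees for general nonlinear systems need a resolution that is exponentially fine in the horizon $d$. We show that a small random perturbation removes this need. Fix the state and action dimensions. Assume bounded transitions with bounded Lipschitz derivatives, bounded Lipschitz costs, and a goal set without cusps or thin parts. Add to each step an independent random affine map of bounded density, drawn before planning starts. Then, with high probability, disturbances of inverse-polynomial size barely change the optimal cost, whether they help the agent or oppose a feedback controller. Consequently, forward search that keeps one node per grid cell finds an exact trajectory of the perturbed system whose cost is within $\epsilon$ of a certified lower bound. With high probability, its running time is polynomial in $d$, $1/\epsilon$, and the regularity and density bounds. The system may be chaotic and may have a single actuator. If only the constant terms are randomized, exponentially many simulator calls can be necessary.

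## Introduction

Many planners for vehicles and robots simulate a few actions from each state and discard a new state when a cheaper one lies nearby. Two examples show why this is hard to justify.

Consider a car that is parked by a sequence of arcs. Two sequences end a millimeter apart, and the planner keeps the cheaper one. The discarded sequence may be the only one from which the maneuver can be finished. The kept state cannot simply be steered onto the discarded one, because the steering may already be at its limit.

Now consider a double pendulum driven by one weak motor. A small difference between two states can double every few steps. The usual error analysis therefore lets us merge them only if they agree to a number of digits proportional to the remaining horizon.

Ieong et al. (2007) asked whether such problems can be solved with optimality guarantees, and proposed a forward search that returns a plan together with a lower bound. Its Lipschitz bounds grow exponentially with depth when the dynamics expand distances. They also observed that grids did about as well in experiments, though without error bounds.

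Our main contribution is to show that, in fixed dimension, the exponential precision disappears under smoothed analysis (Spielman & Teng 2004). We start from an arbitrary bounded smooth system with Lipschitz costs and a regular goal set, and perturb each step by an independent random affine map. The perturbation may be polynomially small, and the resulting problem is deterministic. We compare the optimal cost when small disturbances are chosen by the agent with the optimal cost when they are chosen by an adversary. With high probability the two are close as soon as the disturbances are polynomially small in the horizon. Discarding a state acts like an adversarial disturbance, and a grid lower bound acts like a helpful one. We thus obtain a certified polynomial-time approximation scheme for the perturbed problem, with no controllability assumption.

Earlier guarantees come from two main sources: motion planning and dynamic programming.

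In motion planning, pruning by cells goes back to Barraquand & Latombe (1993) and underlies Hybrid A\* (Dolgov et al. 2010). For broad classes of nonlinear systems, related methods have asymptotic guarantees (Li, Littlefield, & Bekris 2016; Paden & Frazzoli 2016). The resolution required by Paden and Frazzoli is exponential in the horizon. Polynomial bounds are known when the system can track a reference path. Donald et al. (1993) treat a point mass with a safety margin. The closest result we know is that of Deshpande & How (2026), who obtain a pruned tree of size polynomial in the horizon for differentially flat systems. They compete with smooth trajectories that leave some control authority unused. We assume a random perturbation instead of flatness, and compete with all plans of the perturbed system.

Grid methods for dynamic programming have polynomial bounds for discounted problems with smooth transition densities (Chow & Tsitsiklis 1991). There the noise is unknown when an action is chosen, and averaging over it smooths the value function. Our planner faces no such noise, and its value function can be discontinuous. Symbolic control uses adversarial disturbances to account for grid error, and has convergence and completeness results (Liu 2017; Reissig & Rungger 2019). Our theorem bounds how much those disturbances cost, with polynomial dependence on the horizon.

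The proof borrows several ideas. Beier & Vöcking (2006) showed that randomly perturbed discrete problems rarely have nearly feasible solutions that matter. Bonnard & Kupka (1997) and Chitour, Jean, & Trélat (2006) showed that singular trajectories of generic continuous-time systems have corank one. We prove a quantitative discrete-time relative of this fact, by a net argument like that of Sauer, Yorke, & Casdagli (1991). Colonius & Kliemann (2000) relate disturbed and exact reachability under an interior reachability condition. We need no such condition, because we find the necessary room in the space of perturbations.

The next section defines the model. We then describe the algorithm, prove its guarantees, and close with open questions. Two technical proofs are in the Appendix.

## Model & Terminology

The dimensions $n,m\ge1$ are fixed throughout. We write $|\cdot|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix.

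**Definition 1.** A planning problem consists of

- a horizon $d$, the action space $\mathcal A=[0,1]^m$, and a starting state $s_0\in\mathbb R^n$;
- transitions $T_k:\mathbb R^n\times\mathbb R^m\to\mathbb R^n$ and costs $C_k:\mathbb R^n\times\mathcal A\to\mathbb R_+$, for $0\le k<d$;
- an open goal set $\mathcal G\subset\mathbb R^n$ with $s_0\notin\mathcal G$, and a heuristic $H:\mathbb R^n\to\mathbb R_+$. ◁

The transitions and costs may be the same at every step. One known number $L\ge2$ bounds all the data.

**Assumption 1 (Smoothness).** We have $|s_0|\le L$. Each $T_k$ is continuously differentiable. The functions $T_k$, $DT_k$, $C_k$ and $H$ are bounded by $L$ and are $L$-Lipschitz. ◁

**Assumption 2 (Regular goal).** For each $x\in\mathcal G$ there is a point $x^\circ$ with $|x^\circ-x|\le L$ such that $\mathcal G$ contains the convex hull of $x$ and the closed ball of radius $1/L$ around $x^\circ$. ◁

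For example, any union of open balls and boxes that are neither too thin nor too large qualifies.

**Assumption 3 (Perturbation).** The actual transitions are
$$F_k(s,a)=T_k(s,a)+\omega_k\,(s,a,1),$$
where $\omega_0,\dots,\omega_{d-1}$ are independent random $n\times(n+m+1)$ matrices. Each lies in $\Omega=\{|\omega|\le1/2\}$ and has density at most $\phi$, where $\phi\ge1$. ◁

If $\omega_k$ is uniform on a ball of radius $\sigma$, then $\phi$ is polynomial in $1/\sigma$. The matrices are drawn once, before planning. The planner may evaluate $F_k$, $C_k$ and $H$ at any point and test membership in $\mathcal G$. These calls and arithmetic operations on reals have unit cost.

Let $\mathcal S$ and $\mathcal S'$ be the closed balls around the origin of radii $R=2L+\sqrt m+3$ and $R-1$. Each $F_k$ maps $\mathcal S\times\mathcal A$ into $\mathcal S'$. Trajectories therefore stay in $\mathcal S$, even if each step is disturbed by a vector of length at most 1.

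A plan $(a_0,\dots,a_{e-1})$ generates the states $s_{k+1}=F_k(s_k,a_k)$ and has cost $\sum_k C_k(s_k,a_k)$. It is *complete* if $s_e\in\mathcal G$. A *candidate* is a complete plan of length at most $d$, or any plan of length $d$. Its *value* is its cost plus $\bar H(s_e)$, where $\bar H=0$ on $\mathcal G$ and $\bar H=H$ elsewhere. All values are at most $M=(d+1)L$. Let $V$ be their infimum.

The task is to return a number $\ell\le V$ and a candidate of value at most $\ell+\epsilon$, where $0<\epsilon\le1$. If $H$ is admissible, then $\ell$ bounds the cost of complete plans of every length, as in Ieong et al. (2007). Alternatively, take $H\equiv dL+2$ and enlarge $L$ accordingly. Then the answer is either a near-optimal complete plan of length at most $d$, or a proof that there is no complete plan of such length.

**Definition 2.** For $0\le\eta\le1$, define functions on $\mathcal S$ by $V_d^\pm=\bar H$, by $V_k^\pm=0$ on $\mathcal G$, and otherwise by
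$$V_k^+(s)=\inf_{a\in\mathcal A}\Big[C_k(s,a)+\sup_{|w|\le\eta}V_{k+1}^+(F_k(s,a)+w)\Big],$$
$$V_k^-(s)=\inf_{a\in\mathcal A}\Big[C_k(s,a)+\inf_{|w|\le\eta}V_{k+1}^-(F_k(s,a)+w)\Big].$$
The *pessimistic value* is $V^+(\eta)=V_0^+(s_0)$, and the *optimistic value* is $V^-(\eta)=V_0^-(s_0)$. ◁

Thus $V^+(\eta)$ is the best value that feedback can guarantee against all disturbances of size $\eta$. Clearly $V^-(\eta)\le V\le V^+(\eta)$.

We write $x\lesssim y$ if $x\le L^{O(1)}y$, where the exponent depends only on $n$ and $m$. The letter $K$ denotes a number with $1\le K\lesssim1$, which may change between occurrences.

## Algorithm

The algorithm combines two standard procedures. What is new is the bound on the resolution at which they agree.

### Data Structure

For a resolution $h$, choose finite sets $Z_h\subset\mathcal S$ and $\mathcal A_h\subset\mathcal A$, with $s_0\in Z_h$. Every state of $\mathcal S$ and every action must lie within $h$ of the corresponding set. Grids give $|Z_h|\lesssim h^{-n}$ and $|\mathcal A_h|\lesssim h^{-m}$.

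Assigning each state to a nearest point of $Z_h$ divides $\mathcal S$ into *cells* of diameter at most $2h$. A search *node* $(s,g)$ stores an exact state $s$, the cost $g$ of reaching it, and its parent and last action.

### Base algorithm

**Main Algorithm** Certified Grid Search $(\epsilon)$

```
h ← 1/(4L²)
loop
    ⟨ 1. search forward, obtaining a candidate of value U ⟩
    ⟨ 2. compute a lower bound ℓ ⟩
    if U ≤ ℓ + ε then return ℓ and the candidate
    h ← h/2
end loop
```

The forward search never rounds a state, so its plans are exact trajectories.

⟨ 1. search forward ⟩

```
layer 0 ← {(s_0, 0)}
for k = 0, …, d−1 do
    for each (s, g) in layer k with s ∉ G, and each a in A_h do
        generate the node (F_k(s,a), g + C_k(s,a))
    layer k+1 ← one cheapest generated node from each cell
among the nodes in G or in layer d, choose one minimizing g + H̄(s)
U ← this minimum
```

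The lower bound allows a small jump after each step.

⟨ 2. compute a lower bound ⟩

```
η ← 3L²h;   λ_d ← H̄ on Z_h
for k = d−1, …, 0 and each z in Z_h do
    if z ∈ G then λ_k(z) ← 0
    else λ_k(z) ← min of C_k(z,a) + λ_{k+1}(z′)
                  over a in A_h and z′ in Z_h with |z′ − F_k(z,a)| ≤ η
ℓ ← λ_0(s_0) − 3dLh
```

One round takes time polynomial in $d$, $L$ and $1/h$.

## Formal guarantees

Theorems 1–3 are stated under Assumptions 1–3.

**Theorem 1.** *There are constants $c_1,c_2>0$, depending only on $n$ and $m$, such that for every $0<\eta\le1$,*
$$V^+(\eta)-V^-(\eta)\le L^{c_1}d\,\eta^{c_2}$$
*with probability at least $1-(L\phi)^{c_1}d^3\eta^{c_2}$.*

**Theorem 2.** *Every answer of Main Algorithm is correct. For each $0<\beta<1$, with probability at least $1-\beta$ it halts within time polynomial in $d,L,\phi,1/\epsilon$ and $1/\beta$. The degree depends only on $n$ and $m$.*

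**Theorem 3.** *Suppose step $k$ must also satisfy a hard constraint $\gamma_k(s_k,a_k)>\theta_k$. Here $\gamma_k$ is $L$-Lipschitz, and the planner can evaluate $\gamma_k-\theta_k$. Suppose the thresholds $\theta_k$ have densities at most $\phi$ and are independent of each other and of the $\omega_k$. Then some algorithm has the guarantees of Theorem 2 for the feasible candidates, or correctly reports within the same time bound that there are none.*

**Theorem 4.** *Let $n=m=1$ and $\epsilon=1/2$, and let $L$ be a sufficiently large absolute constant. Consider any algorithm that is never wrong under Assumptions 1 and 2.*

*(a) Without perturbation, there is an instance with $d=2$ on which it never halts.*

*(b) Suppose only the constant column of each $\omega_k$ is nonzero, and these constants are independent and uniform on $[-1/2,1/2]$. For each $d\ge3$ there is an instance on which it makes at least $4^{d-2}$ simulator calls with probability at least $4/5$.*

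By Theorem 1, a polynomial amount of precision suffices for control as well as for search: some feedback policy nearly attains $V$ under all disturbances of inverse-polynomial size. Theorem 3 covers obstacles with slightly random boundaries, with no clearance assumption. Theorem 4(a) shows that the termination and accuracy claims of Ieong et al. (2007, Theorems 1 and 3) cannot both hold without a further hypothesis.

The idea behind Theorem 1 is to deal with errors one block of $N=13n+4$ steps at a time. The past and the future of a block may be very complicated, but both are independent of its perturbation. If an error matters at one value of that perturbation, we find a whole cone of nearby values at which it does not. A set with this property has small volume.

### Correcting an error within one block

Number the steps of a block $0,\dots,N-1$. Given $\omega\in\Omega^N$, a start $z\in\mathcal S$ and actions $a\in\mathcal A^N$, write $s_j(z,a;\omega)$ for the states and $c(z,a;\omega)$ for the cost. Since $N$ is constant, the states, their first derivatives and the cost are $K$-Lipschitz in $(z,a)$.

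Let $I$ be a subset of the $Nm$ action coordinates. Let $X_j^I$ and $Y_j^I$ be the Jacobians of $(s_j,a_j)$ and of $s_{j+1}$ with respect to these coordinates. Write $\sigma_i$ for the $i$-th largest singular value, taken to be zero if there is none.

**Definition 3.** Let $0<\tau\le1$, and let $I$ consist of the coordinates of $a$ that lie in $[\tau,1-\tau]$. The pair $(z,a)$ is *$\tau$-regular* if, for some $j<N$, one of the following holds:

- (R1) $\sigma_n(Y_j^{\rm all})\ge\tau$, where all coordinates are used;
- (R2) $\sigma_n(X_j^I)\ge\tau$ and, if $n\ge2$, also $\sigma_{n-1}(Y_j^I)\ge\tau$. ◁

In case (R1) the linearized system is controllable. In case (R2) it misses at most one direction, even when the actions near their limits are held fixed.

**Lemma 1.** *There is a Borel set $\mathcal E_\tau\subset\Omega^N$ of volume $\lesssim\tau$ such that, for $\omega\notin\mathcal E_\tau$, every pair $(z,a)\in\mathcal S\times\mathcal A^N$ is $\tau$-regular.*

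The next lemma says that shifting one matrix in a suitable direction makes a regular trajectory correctable.

**Lemma 2.** *There is $K_1\lesssim1$ with the following property. Let $(z,a)$ be $\tau$-regular for $\omega\in\Omega^N$, with index $j$. Let $0<\rho\le\tau^2/K_1$ and $\alpha=\rho^2$. Regard $x=(s_j,a_j)$ and $y=s_{j+1}$ as functions of the first $j+1$ actions.*

*Then there is a matrix $\Lambda$ with $|\Lambda|\le1/\alpha$ such that, for every $0<t\le\alpha$ and every continuous $E:\mathcal A^{j+1}\to\mathbb R^n$ with $|E|\le\alpha t$, the equation*
$$y(a')+t\Lambda\,(x(a'),1)+E(a')=y(a)$$
*has a solution $a'\in\mathcal A^{j+1}$ within distance $\rho$ of $(a_0,\dots,a_j)$.*

Both lemmas are proved in the Appendix. We now turn cones into volume bounds. Let $\nu=n(n+m+1)$.

**Lemma 3.** *Let $N'\le N$, let $\mathcal R\subset\Omega^{N'}$ be Borel, and let $f^\pm:\Omega^{N'}\to[0,\infty]$ be Borel, with all finite values of $f^-$ at most $M$. Let $0<\alpha,\tau\le1$ and $\kappa>0$.*

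*Suppose each $\omega\in\mathcal R$ with $f^-(\omega)<\infty$ has an index $j$ and a matrix $\Lambda$, with $|\Lambda|\le1/\alpha$, such that*
$$f^+(\omega')\le f^-(\omega)+\tau/2$$
*whenever $\omega'\in\Omega^{N'}$ results from adding $t\Lambda'$ to $\omega_j$, with $|\Lambda'-\Lambda|\le\alpha$ and $\kappa\le t\le\alpha$. Then*
$$\operatorname{vol}\{\omega\in\mathcal R:f^+(\omega)>f^-(\omega)+\tau\}\lesssim M\kappa\,\tau^{-1}\alpha^{-2\nu-1}.$$

*Proof.* The set in question is covered by the $O(M/\tau)$ sets
$$B_\theta=\{\omega\in\mathcal R:\ f^-(\omega)\le\theta,\ f^+(\omega)>\theta+\tau/2\},$$
where $\theta\in[0,M+1]$ is a multiple of $\tau/2$. If $\omega\in B_\theta$, none of the points $\omega'$ in the hypothesis belongs to $B_\theta$.

Take an $\alpha$-net of size $O(\alpha^{-2\nu})$ in the ball $|\Lambda|\le1/\alpha$. For an index $j$ and a net point $\Lambda'$, let $v$ be the shift that adds $\kappa\Lambda'$ to $\omega_j$. Put
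$$B_{\theta,v}=\{\omega\in B_\theta:\ \omega+iv\notin B_\theta\text{ for all integers }1\le i\le\alpha/\kappa\}.$$
These $O(\alpha^{-2\nu})$ sets cover $B_\theta$. The translates $B_{\theta,v}+iv$, for $0\le i\le\alpha/\kappa$, are pairwise disjoint and lie within distance 1 of $\Omega^{N'}$. Hence $\operatorname{vol}B_{\theta,v}=O(\kappa/\alpha)$. Summing over $\theta$ and $v$ proves the bound. □

In the next lemma, $P$ represents the past of a block and $W$ its future. No quantitative regularity is required of either.

**Lemma 4.** *Let $P\subset\mathcal S'\times\mathbb R_+$, let $W:\mathcal S'\to[0,\infty]$ be upper semicontinuous, and let $0<\delta,\tau\le1$. Define*
$$Q(z;\omega)=\inf_{a\in\mathcal A^N}\big[c(z,a;\omega)+W(s_N(z,a;\omega))\big],$$
$$f^+(\omega)=\inf_{(p,g)\in P}\Big[g+\sup_{|z-p|\le\delta}Q(z;\omega)\Big],\qquad f^-(\omega)=\inf_{(p,g)\in P}\Big[g+\inf_{|z-p|\le\delta}Q(z;\omega)\Big].$$
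*If all finite values of $f^-$ are at most $M$, then*
$$\operatorname{vol}\{\omega\in\Omega^N:f^+>f^-+\tau\}\lesssim\tau+M\delta\tau^{-c_0},$$
*where $c_0\ge2$ depends only on $n$ and $m$.*

*Proof.* Upper semicontinuity is preserved by infima, and by suprema over a compact parameter set. So $f^\pm$ are Borel. Put $\rho=\tau^2/K$, with $K\ge K_1$ large, and $\alpha=\rho^2$. We may assume $\delta\le\rho$, since otherwise the bound is trivial.

Let $\omega\notin\mathcal E_\tau$ with $f^-(\omega)<\infty$. Choose $(p,g)$, a start $z_0$ and actions $a$ that attain $f^-(\omega)$ to within $\tau/4$. Apply Lemma 2 to $(z_0,a)$, obtaining $j$ and $\Lambda$. Form $\omega'$ by adding $t\Lambda'$ to $\omega_j$, where $|\Lambda'-\Lambda|\le\alpha^2$ and $0<t\le\alpha^2$.

Fix any $z$ within $\delta$ of $p$, and define
$$E(a')=s_{j+1}(z,a';\omega')-y(a')-t\Lambda(x(a'),1).$$
This function is continuous. Replacing $z_0$ by $z$ contributes $\lesssim\delta$ to it, since $t|\Lambda'|\le1$. Replacing $\Lambda$ by $\Lambda'$ contributes $\lesssim t\alpha^2$. Thus $|E|\le\alpha t$ whenever $t\ge\kappa$, for some $\kappa\lesssim\delta/\alpha$.

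For such $t$, Lemma 2 gives actions $a'$ with
$$s_{j+1}(z,a';\omega')=s_{j+1}(z_0,a;\omega).$$
Continue with the original actions. Only $\omega_j$ has changed, so the two trajectories coincide from time $j+1$ onward. In particular, they have exactly the same value of $W$ at the end. Their costs differ by $\lesssim\rho+\delta$, which is at most $\tau/4$ by the choice of $\rho$.

Since $z$ was arbitrary, $f^+(\omega')\le f^-(\omega)+\tau/2$. Apply Lemma 3 with $\alpha^2$ in place of $\alpha$ and $\mathcal R=\Omega^N\setminus\mathcal E_\tau$, and add the volume of $\mathcal E_\tau$. □

An error at the last step is handled by the shape of the goal. Let $\Psi_{\mathcal G}$ equal $0$ on $\mathcal G$ and $\infty$ elsewhere. It is upper semicontinuous because $\mathcal G$ is open.

**Lemma 5.** *Fix a step $k$, a set $P\subset\mathcal S\times\mathcal A\times[0,M]$, and $0<r,\tau\le1$. For $\omega_k\in\Omega$, let*
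$$f^+(\omega_k)=\inf_{(s,a,g)\in P}\Big[g+\sup_{|w|\le r}\Psi_{\mathcal G}(F_k(s,a)+w)\Big],$$
*and define $f^-$ with $\inf$ in place of $\sup$. Then $\operatorname{vol}\{f^+>f^-+\tau\}\lesssim Mr/\tau$.*

*Proof.* If $f^-$ is finite, choose $(s,a,g)$ attaining it to within $\tau/2$. Some $x\in\mathcal G$ lies within $r$ of $F_k(s,a)$. Let $\Lambda$ have constant column $x^\circ-x$ and all other entries zero. Put $\alpha=1/K$ with $K$ large, and $\kappa=4Lr$.

Add $t\Lambda'$ to $\omega_k$, where $|\Lambda'-\Lambda|\le\alpha$ and $\kappa\le t\le\alpha$. The distance from any new point $F_k(s,a)+w$, with $|w|\le r$, to $x+t(x^\circ-x)$ is at most
$$2r+t\alpha|(s,a,1)|\le t/L.$$
By Assumption 2, all these points lie in $\mathcal G$. The new value of $f^+$ is therefore at most $g$, and Lemma 3 applies. □

### From one block to the whole horizon

*Proof (Theorem 1).* We may assume that $\eta$ is smaller than any prescribed $1/K$, since otherwise the statement is vacuous for large $c_1$. Put $c_2=1/(c_0+1)$ and $\tau=\eta^{c_2}$.

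*Fixing the length.* Consider $d+1$ auxiliary problems. Each takes exactly $e$ steps and then pays a terminal cost $\Psi$. Either $1\le e\le d$ and $\Psi=\Psi_{\mathcal G}$, or $e=d$ and $\Psi=H$. Define their pessimistic and optimistic values $\hat V^\pm$ as in Definition 2, without early stopping.

Costs are nonnegative, so $V^+(\eta)\le\min\hat V^+$. Every disturbed trajectory stops at some length, so $V^-(\eta)\ge\min\hat V^-$. It therefore suffices to prove $\hat V^+\le\hat V^-+Kd\tau$ for each auxiliary problem. Fix one of them.

*Moving disturbances to the ends of blocks.* Divide the $e$ steps into blocks $0,\dots,q$. The last has between 1 and $N$ steps, and the others have $N$. Let $c_b(z,a)$ and $\Phi_b(z,a)$ be the cost and final state of block $b$ without disturbances. Choose $\delta=K\eta$ so that disturbances of size $\eta$ within a block change both by at most $\delta$.

For a function $W$ on $\mathcal S$ and a point $p\in\mathcal S'$, let $[W]^+(p)$ and $[W]^-(p)$ be the supremum and infimum of $W$ on the ball $|z-p|\le\delta$. Set $W_{q+1}^\pm=\Psi$ and
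$$W_b^\pm(z)=\inf_a\Big\{c_b(z,a)+[W_{b+1}^\pm]^\pm(\Phi_b(z,a))\Big\}.$$
The agent can choose all actions of a block at its start. Also, every disturbed run of a block stays close to the undisturbed run with the same actions. Backward induction using these two facts gives
$$\hat V^+\le W_0^+(s_0)+d\delta,\qquad \hat V^-\ge W_0^-(s_0)-d\delta.\tag{1}$$

*Removing the disturbances one at a time.* Let $P_b$ be the set of state–cost pairs of all undisturbed trajectories from $s_0$ to the start of block $b$. Define
$$J_b^\pm=\inf_{(p,g)\in P_b}\big\{g+[W_b^\pm]^\pm(p)\big\}.$$
Then $W_0^+(s_0)\le J_0^+$ and $W_0^-(s_0)\ge J_0^-$. For $b<q$, expanding the definitions gives
$$J_{b+1}^\pm=\inf_{(p,g)\in P_b}\{g+W_b^\pm(p)\}.$$
All these functions are jointly upper semicontinuous in the states and matrices, so the events below are measurable.

Condition on all matrices outside block $b$. This fixes $P_b$ and $W_{b+1}^\pm$. Apply Lemma 4 with $P=P_b$, once for each sign, taking $W=[W_{b+1}^\pm]^\pm$.

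- For the plus sign, $f^+=J_b^+$ and $f^-\le J_{b+1}^+$.
- For the minus sign, $f^-=J_b^-$ and $f^+\ge J_{b+1}^-$.

The matrices of the block have joint density at most $\phi^N$. Hence
$$J_b^+\le J_{b+1}^++\tau,\qquad J_{b+1}^-\le J_b^-+\tau,\tag{2}$$
except with probability $\lesssim\phi^N(\tau+M\delta\tau^{-c_0})\lesssim\phi^Nd\tau$.

*The last block.* Put $r=K\delta$ with $K$ large. Let $\Gamma^+$ be the infimum, over undisturbed trajectories of length $e$, of the cost plus $\sup_{|w|\le r}\Psi(s_e+w)$. Define $\Gamma^-$ with $\inf$ in place of $\sup$. The last block is $K$-Lipschitz in its starting state, so
$$J_q^+\le\Gamma^++r,\qquad J_q^-\ge\Gamma^--r.\tag{3}$$

If $\Psi=H$, then $\Gamma^+\le\Gamma^-+2Lr$. If $\Psi=\Psi_{\mathcal G}$, condition on $\omega_0,\dots,\omega_{e-2}$ and apply Lemma 5 at step $e-1$. This gives $\Gamma^+\le\Gamma^-+\tau$, except with probability $\lesssim\phi Mr/\tau\lesssim\phi d\tau$.

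Combining this with (1)–(3) yields $\hat V^+\le\hat V^-+Kd\tau$. Over all auxiliary problems we have excluded $O(d^2)$ events, of total probability $\lesssim\phi^Nd^3\tau$. □

### Guarantees for the search

The next lemma holds for every value of the perturbation.

**Lemma 6.** *In each round, with $\eta=3L^2h$, we have $\ell\le V\le U$ and*
$$U-\ell\le V^+(\eta)-V^-(\eta)+4dLh.$$

*Proof.* The forward search returns an exact candidate, so $V\le U$.

To prove $\ell\le V$, take any candidate and round its actions and states to nearest points of $\mathcal A_h$ and $Z_h$. If it is complete, round its last state to a point of $Z_h\cap\mathcal G$ instead. Such a point exists within distance $(L^2+1)h$, because Assumption 2 provides a ball of radius $h$ in $\mathcal G$ whose center is within $L^2h$.

Each $F_k$ is $(L+1)$-Lipschitz. The rounded trajectory therefore has jumps of size at most
$$(L^2+1)h+2(L+1)h\le\eta.$$
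Its value exceeds the original by at most $(2d+1)Lh$, and stopping at an earlier visit to $\mathcal G$ only lowers it. Thus $\ell\le V$. Backward induction also gives $\lambda_k\ge V_k^-$ on $Z_h$, so $\ell\ge V^-(\eta)-3dLh$.

It remains to bound $U$. Let $\mu_k$ be the minimum of $g+V_k^+(s)$ over layer $k$, attained at $(s,g)$. If $s\in\mathcal G$ or $k=d$, then $U\le\mu_k$.

Otherwise take any $a\in\mathcal A$. The search generates a child of $(s,g)$ using an action within $h$ of $a$. The node $(s',g')$ retained in that child's cell satisfies
$$|s'-F_k(s,a)|\le(L+3)h\le\eta,\qquad g'\le g+C_k(s,a)+Lh.$$
So $s'$ is one of the outcomes available to the adversary in Definition 2. Taking the infimum over $a$ gives $\mu_{k+1}\le\mu_k+Lh$. Since $\mu_0=V^+(\eta)$, we obtain $U\le V^+(\eta)+dLh$. □

*Proof (Theorem 2).* Correctness follows from Lemma 6. Consider the first round with $h\le(\epsilon\beta/(dL\phi))^{c_3}$, for a large constant $c_3=c_3(n,m)$. By Theorem 1 and Lemma 6, it has $U-\ell\le\epsilon$ with probability at least $1-\beta$. All rounds up to that one take polynomial time. □

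*Proof (Theorem 3).* Call $\gamma_k-\theta_k$ the *margin* at step $k$, and put $M'=M+2$. Let $v(u)$ be the infimum of the values of candidates with all margins at least $u$, capped at $M'$.

The quantity $v(0)$ is nondecreasing in each threshold and lies in $[0,M']$. Any nondecreasing function $f$ with this range satisfies $\int(f(x+\rho)-f(x-\rho))\,dx\le2\rho M'$. Changing one threshold at a time therefore gives
$$\mathbb E[v(\rho)-v(-\rho)]\le2d\rho\phi M'.\tag{4}$$

For $\rho=1,\frac12,\frac14,\dots$, form two unconstrained problems, indexed by $u\in\{0,\rho\}$. In each, add to $C_k$ the penalty
$$M'\min\{1,\ \max\{0,\,u-\gamma_k+\theta_k\}/\rho\}.$$
Given the thresholds, both satisfy our assumptions with $L+M'L/\rho$ in place of $L$. Solve them to accuracy $\epsilon/3$. Take the lower bound $\ell$ from the first and the candidate $\pi$ from the second.

Feasible candidates pay no penalty in the first problem, so $\ell$ bounds their values. If $\ell>M$, report that there are none. If $\pi$ is feasible and has value at most $\ell+\epsilon$, return it with $\ell$. Otherwise halve $\rho$.

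This procedure stops whenever $v(\rho)\le v(-\rho)+\epsilon/3$. Indeed, the first problem has optimum at least $v(-\rho)$. If $\ell\le M$, then $v(\rho)\le\ell+2\epsilon/3<M'$. So $\pi$ has penalized value at most $\ell+\epsilon<M'$, which forces all its margins to be positive.

By (4) and Markov's inequality, the stopping condition fails with probability at most $\beta/2$ in the first round with $\rho\le\epsilon\beta/(12d\phi M')$. Apply Theorem 2 to the logarithmically many calls up to that round, dividing the remaining probability $\beta/2$ among them. □

*Proof (Theorem 4).* (a) Take $s_0=-1$, $\mathcal G=(0,2)$, unit costs and $H=0$. Let $T(s,a)=s+1$ for $|s|\le3$, extended smoothly and boundedly. The first step lands on the boundary of the goal, so $V=2$.

Suppose the algorithm halts. Its queries miss some interval of actions. Adding to $T$ a small smooth positive bump on that interval changes no answer and gives $V=1$. The returned bound $\ell\ge3/2$ is then wrong.

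(b) Take $s_0=0$, $\mathcal G=(50,150)$ and $H=0$. Let $T_0=0$, let $T_k=16\sin2\pi s$ for $1\le k\le d-2$, and let $T_{d-1}=100$. All costs are zero except $C_{d-1}(s,a)=\chi(s)$. Here $\chi:\mathbb R\to[0,1]$ is Lipschitz, has period $10^{-3}$, equals 1 on nine tenths of each period, and vanishes somewhere. The state $s_{d-1}$ is uniform modulo 1, so $V=1$ with probability at least $9/10$.

Put $w=4^{-(d-2)}$. For each integer $0\le i<1/w$, define a variant in which $T_0(s,a)=w^2\sin^2(\pi a/w)$ on $[iw,(i+1)w]$ and $T_0=0$ elsewhere. All variants have the same interval $I_k$ of reachable states at time $k$.

Let $l_k=\min(|I_k|,1/2)$, so that $l_1=w^2$. The midpoint $x_k$ of $I_k$ is uniform modulo 1 and independent of $l_k$, because the latest offset only translates $I_k$. For $1\le k\le d-2$, comparing the images of $x_k\pm l_k/2$ gives
$$|I_{k+1}|\ge32|\cos2\pi x_k|\sin\pi l_k\ge64|\cos2\pi x_k|\,l_k.$$
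Since $\mathbb E|\cos2\pi x_k|^{-1/2}\le2$, it follows that
$$\mathbb E\,l_{k+1}^{-1/2}\le\sqrt2+\tfrac14\,\mathbb E\,l_k^{-1/2}.$$
Hence $\mathbb E\,l_{d-1}^{-1/2}\le3$. By Markov's inequality, $|I_{d-1}|\ge10^{-3}$ with probability at least $9/10$, and then every variant has $V=0$.

Both events hold with probability at least $4/5$. In that case the algorithm can return $\ell\ge1/2$ on the original instance only after querying each of the $1/w$ action intervals. □

## Concluding Remarks

For smooth systems of fixed dimension, independent random affine perturbations make the optimal cost stable at polynomial precision, even when individual trajectories are exponentially unstable. This gives cell-based forward search a polynomial bound and a matching certificate. It also shows that a nearly optimal feedback policy tolerates small uncertainty in action outcomes.

The result has limits. It concerns the perturbed instance, whose optimum may differ from that of the original. The degree of the polynomial is large, and we have not tried to reduce it. Lemmas 1 and 2 use a Lipschitz derivative, and we do not know whether the merely Lipschitz transitions of Ieong et al. (2007) would suffice. Finally, the proof of Theorem 1 uses independence between steps. Whether one random affine map, reused at every step, is enough remains open.

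## Appendix

To prove Lemma 1, we first bound the probability that one fixed trajectory is degenerate at every step.

**Lemma 7.** *Fix $(z,a)\in\mathcal S\times\mathcal A^N$, a set $I$ of $f$ action coordinates, an integer $r\in\{1,2\}$ with $r\le n$, and $0<u<1$. The set of $\omega\in\Omega^N$ such that*
$$\sigma_{n+1-r}(Y_j^I)\le u\quad\text{or}\quad\sigma_{n+2-r}(X_j^I)\le u\qquad\text{for every }j<N\tag{5}$$
*has volume $\lesssim u^{(r-1/2)(f-n)}$.*

*Proof.* Drop the superscript $I$, and put $Y_{-1}=0$. We track the growth of
$$D(B)=\det(\mathrm{Id}+u^{-2}BB^\top)^{1/2}.$$

Let $f_j$ be the number of coordinates of $a_j$ in $I$. The state $s_j$ does not depend on $a_j$. So $X_jX_j^\top$ is block diagonal, with blocks $Y_{j-1}Y_{j-1}^\top$ and a projection of rank $f_j$. Therefore
$$D(X_j)\ge u^{-f_j}D(Y_{j-1}).\tag{6}$$

Write $X_jX_j^\top=\sum_{i=1}^{n+m}\sigma_i^2v_iv_i^\top$, with orthonormal $v_i$ and decreasing $\sigma_i$. Put
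$$g_i=DF_j(s_j,a_j)\,v_i,\qquad G_i=\sum_{l\le i}\sigma_l^2g_lg_l^\top.$$
Then $G_{n+m}=Y_jY_j^\top$. Let $\Pi_i$ be the orthogonal projection onto the span of $r$ eigenvectors of $G_{i-1}$ with the smallest eigenvalues. Choose all eigenvectors by a fixed measurable rule, and define
$$Z_{j,i}=\min(1,|\Pi_ig_i|)/\sqrt2.$$

We claim that (5) implies
$$\frac{\det(\mathrm{Id}+u^{-2}G_i)}{\det(\mathrm{Id}+u^{-2}G_{i-1})}=1+\sigma_i^2\,g_i^\top(u^2\,\mathrm{Id}+G_{i-1})^{-1}g_i\ \ge\ (1+\sigma_i^2/u^2)\,Z_{j,i}^2.\tag{7}$$
The equality is the matrix determinant lemma. The inequality holds in each of two situations.

- If $\sigma_i\le u$, the right side is at most 1.
- If $G_{i-1}$ has $r$ eigenvalues at most $u^2$, the middle expression is at least $1+\sigma_i^2|\Pi_ig_i|^2/(2u^2)$.

Under the first alternative in (5), the second situation holds for all $i$, because $G_{i-1}\preceq G_{n+m}$. Under the second alternative, $\sigma_i\le u$ for $i\ge n+2-r$. For smaller $i$, the rank of $G_{i-1}$ is at most $n-r$. This proves (7).

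Multiplying (7) over $i$ gives $D(Y_j)\ge D(X_j)\prod_iZ_{j,i}$. With (6), we obtain
$$D(Y_{N-1})\ge u^{-f}\prod_{j,i}Z_{j,i}.$$
On $\Omega^N$ we also have $D(Y_{N-1})\lesssim u^{-n}$. Thus (5) forces $\prod_{j,i}Z_{j,i}\lesssim u^{f-n}$.

On $\Omega^N$, volume is at most a constant times standard Gaussian measure, so we may estimate this last event with Gaussian matrices. Given $\omega_0,\dots,\omega_{j-1}$, the point $(s_j,a_j)$ and the vectors $v_i$ are fixed. The vectors $g_i$ are then independent Gaussians with identity covariance.

The projection $\Pi_i$ depends only on the earlier matrices and on $g_1,\dots,g_{i-1}$. Given these, $\Pi_ig_i$ has bounded density in an $r$-dimensional space. The function $|x|^{-(r-1/2)}$ is integrable near the origin of that space. Successive conditioning therefore gives
$$\mathbb E\prod_{j,i}Z_{j,i}^{-(r-1/2)}=O(1).$$
Markov's inequality finishes the proof. □

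*Proof (Lemma 1).* Suppose $(z,a)$ is not $\tau$-regular. Let $I$ be as in Definition 3, and put $f=|I|$. Round $z$ to a $\tau$-net of $\mathcal S$, the coordinates in $I$ to a $\tau$-net of $[0,1]$, and every other coordinate to the nearer of 0 and 1. For a given $I$ there are $\lesssim\tau^{-n-f}$ possible results.

Rounding changes each Jacobian by $\lesssim\tau$. So for some $u=K\tau$, the rounded pair satisfies both of the following for every $j$:

- $\sigma_n(Y_j^{\rm all})\le u$;
- $\sigma_n(X_j^I)\le u$, or else $n\ge2$ and $\sigma_{n-1}(Y_j^I)\le u$.

We may assume $u<1$, since otherwise $\mathcal E_\tau=\Omega^N$ will do. Let $\mathcal E_\tau$ be the union of these closed events over all $I$ and all rounded pairs.

Suppose $f\ge5n+2$. If $n=1$, the second condition is impossible, because $\sigma_1(X_j^I)\ge1$ at any step with a coordinate in $I$. If $n\ge2$, Lemma 7 with $r=2$ bounds the total volume for this $I$ by
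$$K\tau^{\frac32(f-n)-n-f}=K\tau^{(f-5n)/2}\le K\tau.$$

Suppose instead that $f\le5n+1$. Apply Lemma 7 to the first condition, with $r=1$ and all $Nm\ge13n+4$ coordinates. The total volume is at most
$$K\tau^{\frac12(Nm-n)-n-f}\le K\tau.$$
The number of sets $I$ is a constant, so the lemma follows. □

For Lemma 2 we use Brouwer's fixed-point theorem and the Poincaré–Miranda theorem (Kulpa 1997). The latter states that a continuous map from a box in $\mathbb R^n$ to $\mathbb R^n$ has a zero if, for each $i$, its $i$-th component is nonpositive on the lower $i$-th face and nonnegative on the upper one.

*Proof (Lemma 2).* Discard the actions after $a_j$. Let $K_0\lesssim1$ bound the derivatives of $x$ and $y$ and the Lipschitz constants of these derivatives. Every smallness requirement below follows from an inequality of the form $K\rho\le\tau^2$, so a large $K_1$ ensures all of them.

*Case (R1).* The matrix $Y=Dy(a)$ has a right inverse $Y^\dagger$ of operator norm at most $1/\tau$. Let $o$ be the vector from $a$ to the center of $\mathcal A^{j+1}$. Let $\Lambda$ have constant column $-Yo$ and all other entries zero. Then $|\Lambda|\lesssim1$, so $|\Lambda|\le1/\alpha$.

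For $|v|\le t/2$, the point $a'=a+to+v$ lies in $\mathcal A^{j+1}$ by convexity, and is within $\rho$ of $a$. Taylor's formula turns the required equation into
$$Yv+\Delta(v)+E(a')=0,$$
where $\Delta$ is continuous and $|\Delta(v)|\le Kt^2$. The map $v\mapsto-Y^\dagger(\Delta(v)+E(a'))$ sends the ball $|v|\le t/2$ into itself, because $(Kt^2+\alpha t)/\tau\le t/2$. By Brouwer's theorem it has a fixed point, which solves the equation.

*Case (R2).* We vary only the coordinates in $I$, by a displacement $\xi$ with $|\xi|\le\rho\le\tau$. The actions then remain admissible. Regard $x,y,E$ as functions of $\xi$, and put $X=Dx(0)$ and $Y=Dy(0)$.

Use the left singular vectors of $Y$ as coordinates, and write $y=(y',y'')\in\mathbb R^{n-1}\times\mathbb R$. Then $Y'=Dy'(0)$ has a right inverse $Y^\dagger$ of operator norm at most $1/\tau$. When $n=1$, the component $y'$ and the variables $\zeta,w$ below are absent.

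The kernel of $Y'$ has codimension $n-1$, while $|Xv|\ge\tau|v|$ on some $n$-dimensional subspace. Hence there is a unit vector $v$ with
$$Y'v=0,\qquad|Xv|\ge\tau.$$

We first construct a path along which $y'$ is constant, together with a tube around it. Let $\Delta(\xi)=y'(\xi)-y'(0)-Y'\xi$. For $0\le u\le\rho/2$ and $|\zeta|\le\rho^2$, consider the map
$$w\mapsto\zeta-\Delta(uv+Y^\dagger w)$$
on the ball $|w|\le(K_0+1)\rho^2$. On this ball $|uv+Y^\dagger w|\le\rho$. So the map preserves the ball, and its Lipschitz constant is at most $K_0\rho/\tau\le1/2$.

Its fixed point $w(\zeta,u)$ is continuous, is 2-Lipschitz in $\zeta$, and vanishes at $(0,0)$. The displacement $\xi(\zeta,u)=uv+Y^\dagger w(\zeta,u)$ is therefore $(2/\tau)$-Lipschitz in $\zeta$ and satisfies
$$y'(\xi(\zeta,u))=y'(0)+\zeta.\tag{8}$$

The ends of the path are $\xi(0,0)=0$ and $\xi_1=\xi(0,\rho/2)$. They satisfy
$$|x(\xi_1)-x(0)|\ge\tau\rho/2-K\rho^2/\tau\ge\tau\rho/4.$$
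Orient the last output axis so that $y''(\xi_1)\ge y''(0)$. Choose an affine function $\psi$ with $\psi(x(0))=-1$, $\psi(x(\xi_1))=1$ and $|\nabla\psi|\le8/(\tau\rho)$. Let $\Lambda$ be the matrix of the affine map $x\mapsto(0,\psi(x))$. Then $|\Lambda|\lesssim1/(\tau\rho)$, so $|\Lambda|\le1/\alpha$. Also $t|\nabla\psi|\le1$.

On the box $[-\alpha t,\alpha t]^{n-1}\times[0,\rho/2]$, where $|\zeta|\le\rho^2$, consider
$$\Theta(\zeta,u)=y(\xi)-y(0)+t\Lambda(x(\xi),1)+E(\xi),\qquad\xi=\xi(\zeta,u).$$
By (8), its $i$-th component for $i<n$ is $\zeta_i+E_i$. This has the required signs on the faces $\zeta_i=\pm\alpha t$.

Passing from $\xi(0,u)$ to $\xi(\zeta,u)$ changes $y''+t\,\psi\circ x$ by at most $K\alpha t/\tau$. The last component of $\Theta$ is therefore at most $-t+K\alpha t/\tau<0$ on the face $u=0$. It is at least $t-K\alpha t/\tau>0$ on the face $u=\rho/2$. By the Poincaré–Miranda theorem, $\Theta$ has a zero, and the corresponding displacement gives $a'$. □
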